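\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{^{\intercal}}

\title{A Feasible-Direction Proof of the Stability Tests for\\ Input-Constrained Multi-model Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-model model predictive control (MPC) selects one quadratic program from a finite pool at each sampling time. Petsagkourakis, Heath and Theodoropoulos gave four linear matrix inequality (LMI) tests for the $l_2$ gain of the resulting loop. They apply when the zero input is feasible, the uncertainties satisfy hard integral quadratic constraints, and the remaining dynamics are linear in each mode and start from rest. The two strongest tests also require box constraints. Their derivation rewrites the controller as a feedback loop around an auxiliary program and then splits that program into parallel pieces. We show that this construction can be omitted. Moving the optimizer $U$ in the feasible direction $-KU$ cannot lower the cost, and this statement is exactly the quadratic constraint with multiplier $K$. One summation then proves all four tests. Strict LMIs give a gain below $\gamma$, and non-strict LMIs give a gain of at most $\gamma$. An example shows that the strict bound, printed with a non-strict LMI in the fourth test, can fail.
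\end{abstract}

\noindent\textbf{Keywords:} model predictive control, piecewise affine, robust stability, feasible direction

\section{Introduction}

A piecewise affine (PWA) model lets a predictive controller follow a nonlinear process across several operating regions. If the controller uses only the currently active sub-model, its on-line task is a quadratic program. Switching and model error may then destabilize the loop, so a separate robustness test is needed.

One line of work on such tests starts from the Karush--Kuhn--Tucker (KKT) conditions of the program. Primbs~\cite{Primbs} combined them with the S-procedure. Li et al.~\cite{LHL} reduced the size of the resulting LMIs, and Korda and Jones~\cite{KJ} extended the method to polynomial problems. A second line treats the controller as a sector-bounded nonlinearity~\cite{HWA} within the theory of integral quadratic constraints (IQCs)~\cite{MR}. Heath and Li~\cite{HL} found a larger family of multipliers for box and staged constraints.

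Petsagkourakis, Heath and Theodoropoulos~\cite{PHT} brought these multipliers to multi-model MPC. They combined them with dissipativity~\cite{Willems}, in the time-domain IQC form of~\cite{Seiler,PS}, and obtained four stability theorems. Their box-constraint multipliers, following~\cite{HL}, are derived in four stages:
\begin{enumerate}
\item the controller is shown to equal an auxiliary program with linear feedback;
\item orthonormal bases are used to split the auxiliary program into smaller ones;
\item the KKT conditions give a sector bound for each of these;
\item the bounds are added and transformed back to the original signals.
\end{enumerate}
The later analysis of barrier MPC in~\cite[Section VI-C]{Barrier} uses the same construction to obtain dynamic multipliers. Recent work on regularized MPC~\cite{Reg} attaches dynamic multipliers to the gradient of the regularizer.

\subsection{Contributions}

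This note gives a shorter, self-contained proof of the four theorems of~\cite{PHT}, under the assumptions listed below. Lemma~\ref{lem:main} replaces all four stages by the expansion of the cost along one line. It yields Lemmas 1--3 of~\cite{PHT} together, without an auxiliary program, a decomposition or Lagrange multipliers. Theorem~\ref{thm:main} yields Theorems 4--7 of~\cite{PHT} together, without dividing time into intervals of constant mode. We use the numbering of the arXiv version.

The tests and their multipliers are due to~\cite{PHT,HL}. Optimality along feasible directions is a textbook principle, as is its coordinatewise form on a box~\cite[Section 2.1]{Bertsekas}. The final summation is the usual dissipation argument, also used in~\cite{PHT}. Mode-dependent storage functions go back at least to~\cite{JR,DRI}. Our contribution is the choice of direction that makes the intermediate construction unnecessary.

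Two misprints in~\cite{PHT} affect the statements. The cost in its Eq.~(8) lacks the factor $\frac12$ that appears in its Eq.~(15), and its Theorem 7 draws a strict conclusion from a non-strict LMI. Section~\ref{sec:app} shows that both need correcting.

\subsection{Assumptions}

We work in the setting of~\cite{PHT}. (i) The pool of sub-models is finite. (ii) The zero input is feasible for every sub-model. (iii) Each uncertainty satisfies a hard IQC. (iv) The loop is well posed, and its extended system is linear in each mode and has zero initial state. Stability of the sub-models and boundedness of the uncertainties are also assumed in~\cite{PHT}, but the proof does not use them.

\subsection{Structure of the paper}

Sections 2--5 fix the notation, the models, the uncertainties and the controller. The proof occupies Sections~\ref{sec:mult} and~\ref{sec:diss}. Section~\ref{sec:app} contains examples, and Section~\ref{sec:concl} concludes.

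\section{Notations}

Signals are real vector sequences indexed by $k\in\mathbb Z_+=\{0,1,\dots\}$. We write $|\cdot|$ for the Euclidean norm and $\|d\|^2=\sum_{k\ge0}|d(k)|^2$. The signals with $\|d\|<\infty$ form $l_2$. Inequalities between vectors are entrywise, and those between symmetric matrices refer to definiteness. A block diagonal matrix is written $\diag(\cdot)$.

\section{Piece-wise affine models}

Let $\mathbf M$ be the pool and let $i(k)\in\mathbf M$ be the sub-model active at time $k$. The plant model is
\begin{equation}
x(k+1)=A_{i(k)}x(k)+B_{i(k)}u(k)+g_{i(k)},\qquad y(k)=C_{i(k)}x(k).
\end{equation}
In~\cite{PHT} the index is selected by the output $y(k)$. We argue along a single trajectory, so the selection rule may be arbitrary.

\section{Integral quadratic constraints}

The plant and its observer are connected to $w=\Delta(v)$, where $\Delta=\diag(\phi,\Delta_2,\dots,\Delta_N)$. Here $\phi$ is the controller and $\Delta_2,\dots,\Delta_N$ are the uncertainties. The loop has an external input $d$ and a performance output $e$. Well-posedness means that each $d$ determines a unique trajectory, causally.

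For $m\ge2$, let $r_m$ be the output of a linear filter $\Psi_m$ driven by the input and output of $\Delta_m$. The hard IQC assumption is that, for given symmetric matrices $M_m^i$, every trajectory satisfies
\begin{equation}\label{eq:iqc}
\sum_{k=0}^{T} r_m(k)\tr M_m^{i(k)}\,r_m(k)\ \ge\ 0\qquad\text{for all } T\in\mathbb Z_+ .
\end{equation}
A constant multiplier is the special case $M_m^i=M_m$.

\section{Model predictive control}

At time $k$ the controller receives a vector $f=f(k)$, formed from the state or its estimate. With $i=i(k)$, it returns a minimizer $U=U(k)$ of
\begin{equation}\label{eq:qp}
J(U)=\tfrac12\,U\tr H_iU-U\tr f
\qquad\text{over}\qquad
\mathcal U_i=\{U:\ L_iU\le b,\ R_iU=0\},
\end{equation}
where $H_i$ is symmetric and $b\ge0$. Thus $\mathcal U_i$ is convex and contains $0$. The constraints are \emph{box constraints} if $\mathcal U_i$ is a product of intervals containing $0$. The intervals may be asymmetric or unbounded.

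\section{Multipliers for model predictive control}\label{sec:mult}

Call a square matrix $K$ \emph{admissible for $\mathcal U_i$} if, for each $U\in\mathcal U_i$, the point $U-tKU$ lies in $\mathcal U_i$ for all sufficiently small $t>0$. Define
\begin{equation}\label{eq:mult}
M_i^\phi(K)=\begin{bmatrix}0&K\\ K\tr&-K\tr H_i-H_iK\end{bmatrix}.
\end{equation}

\begin{lem}\label{lem:main}
If $U$ solves \eqref{eq:qp} and $K$ is admissible for $\mathcal U_i$, then
\begin{equation}\label{eq:sector}
\begin{bmatrix}f\\U\end{bmatrix}\tr M_i^\phi(K)\begin{bmatrix}f\\U\end{bmatrix}
=2\,(KU)\tr(f-H_iU)\ \ge\ 0 .
\end{equation}
\end{lem}

\begin{proof}
The equality is obtained by multiplying out. For small $t>0$ the point $U-tKU$ is feasible, so
\[
0\ \le\ J(U-tKU)-J(U)=t\,(KU)\tr(f-H_iU)+\tfrac12t^2\,(KU)\tr H_i\,KU .
\]
Divide by $t$ and let $t\to0$.
\end{proof}

\subsection{Sector bounded MPC}\label{sec:sector}

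Every $K=\lambda I$ with $\lambda\ge0$ is admissible. Indeed, when $t\lambda\le1$, the point $(1-t\lambda)U$ lies between the feasible points $0$ and $U$. Summing \eqref{eq:sector} over time gives Lemmas 1 and 2 of~\cite{PHT}.

\subsection{Multipliers for box constraints}\label{sec:box}

For box constraints, every $K=\diag(\kappa_1,\dots,\kappa_n)$ with $\kappa_j\ge0$ is admissible. Indeed, when $t\kappa_j\le1$, the coordinate $(1-t\kappa_j)U_j$ lies between $0$ and $U_j$. Summing \eqref{eq:sector} over time gives Lemma 3 of~\cite{PHT}.

\section{Dissipation inequality}\label{sec:diss}

Collect the states of the plant, observer and filters in $x^s$, and put
\[
\xi=(x^s,w,d),\qquad z=(f,U,r_2,\dots,r_N)
\]
as column vectors. The extended system of~\cite[Eq.~(31)]{PHT} is
\begin{equation}\label{eq:ext}
x^s(k+1)=F_{i(k)}\xi(k),\qquad z(k)=Z_{i(k)}\xi(k),\qquad e(k)=E_{i(k)}\xi(k),\qquad x^s(0)=0 .
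\end{equation}
In the notation used there,
\[
F_i=[\,A_s^i\ \ B_{s1}^i\ \ B_{s2}^i\,],\qquad
Z_i=[\,C_{s1}^i\ \ D_{s11}^i\ \ D_{s12}^i\,],\qquad
E_i=[\,C_{s2}^i\ \ D_{s21}^i\ \ D_{s22}^i\,].
\]
As in~\cite{PHT}, this system has no constant term, so any offsets $g_i$ must be carried by $d$ or $w$. The gain of the loop is
\[
\|(G_i,\Delta)\|=\sup_{0\ne d\in l_2}\frac{\|e\|}{\|d\|}.
\]

\begin{thm}\label{thm:main}
Consider the well-posed loop \eqref{eq:ext}, with a finite pool $\mathbf M$, controller \eqref{eq:qp} and uncertainties satisfying \eqref{eq:iqc}. Let $\gamma,\lambda_2,\dots,\lambda_N\ge0$. For each $i\in\mathbf M$, let $P^i\ge0$ be symmetric and let $K_i$ be admissible for $\mathcal U_i$. Put
\begin{equation}\label{eq:lmi}
\begin{split}
Q_{ij}={}&F_i\tr P^jF_i-\diag(P^i,0,\gamma^2I)+E_i\tr E_i\\
&+Z_i\tr\diag\bigl(M_i^\phi(K_i),\lambda_2M_2^i,\dots,\lambda_NM_N^i\bigr)Z_i .
\end{split}
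\end{equation}
\begin{enumerate}
\item[(a)] If $Q_{ij}\le0$ for all $i,j\in\mathbf M$, then $\|(G_i,\Delta)\|\le\gamma$.
\item[(b)] If $Q_{ij}<0$ for all $i,j\in\mathbf M$, then $\|(G_i,\Delta)\|<\gamma$.
\end{enumerate}
\end{thm}

\begin{proof}
Choose $\delta$ with $Q_{ij}\le-\delta I$ for all $i,j$. In case (a) take $\delta=0$. In case (b) take $\delta>0$, which is possible because $\mathbf M$ is finite.

Fix a trajectory and let $V(k)=x^s(k)\tr P^{i(k)}x^s(k)$. Evaluate the form $Q_{i(k)\,i(k+1)}$ at $\xi(k)$. Its controller term is nonnegative by Lemma~\ref{lem:main} and may be dropped. Since $|\xi(k)|\ge|d(k)|$, we obtain
\[
V(k+1)-V(k)+|e(k)|^2+\sum_{m=2}^N\lambda_m\,r_m(k)\tr M_m^{i(k)}r_m(k)\ \le\ (\gamma^2-\delta)\,|d(k)|^2 .
\]
Sum over $0\le k\le T$. The storage terms add up to $V(T+1)-V(0)=V(T+1)\ge0$, and the uncertainty terms have a nonnegative sum by \eqref{eq:iqc}. Hence
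\[
\sum_{k=0}^T|e(k)|^2\ \le\ (\gamma^2-\delta)\sum_{k=0}^T|d(k)|^2 .
\]
Letting $T\to\infty$ gives $\|(G_i,\Delta)\|^2\le\gamma^2-\delta$.
\end{proof}

The four LMIs of~\cite{PHT} are instances of \eqref{eq:lmi}, as follows.

\subsection{Stability analysis with a common storage function}

Take $P^i=P\ge0$ for every $i$ and apply part (b).
\begin{itemize}
\item The choice $K_i=\lambda_1I$ with $\lambda_1\ge0$ gives the single parametrization test~\cite[Theorem 4]{PHT}.
\item The choice $K_i=\lambda_1^iI$ with $\lambda_1^i\ge0$ gives the conic combination test~\cite[Theorem 5]{PHT}.
\item For box constraints, nonnegative diagonal $K_i$ give~\cite[Theorem 6]{PHT}.
\end{itemize}
These choices are admissible by Sections~\ref{sec:sector} and~\ref{sec:box}.

\subsection{Stability analysis with a piecewise quadratic storage function}

For box constraints, take nonnegative diagonal $K_i$ and let $P^i$ depend on $i$. This is the test of~\cite[Theorem 7]{PHT}, with $P^i>0$ relaxed to $P^i\ge0$. Part (b) gives the stated conclusion $\|(G_i,\Delta)\|<\gamma$ when the LMI is strict, as it is in the other three tests. With the non-strict LMI printed there, part (a) gives $\|(G_i,\Delta)\|\le\gamma$. The first example below shows that this cannot be improved.

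\section{Applications}\label{sec:app}

Nothing in this section is needed for the proof above.

\subsection{A loop that attains the bound}

Take one sub-model, no uncertainty, $H=1$, $\mathcal U=[-1,1]$ and
\[
x(k+1)=\tfrac12\bigl(x(k)+U(k)\bigr)+d(k),\qquad f=-x,\qquad e=x .
\]
The plant is stable, the loop is well posed, and the controller is a saturation of $-x$. For $P=2$, $K=1$ and $\gamma=2$, the quadratic form of \eqref{eq:lmi} is
\[
\tfrac12(x+U+2d)^2-x^2-4d^2-2U(x+U)=-\tfrac12(x+U-2d)^2-U^2\ \le\ 0 .
\]
So the hypotheses of~\cite[Theorem 7]{PHT} hold as printed, and the gain is at most $2$.

Now let $d(k)=c>\frac12$ for $0\le k<n$, and $d(k)=0$ afterwards. Since $U\ge-1$, induction gives $x(k)\ge(2c-1)(1-2^{-k})$ for $k\le n$. Therefore
\[
\frac{\|e\|^2}{\|d\|^2}\ \ge\ \frac{(2c-1)^2}{c^2n}\sum_{k=1}^n(1-2^{-k})^2\ \ge\ \frac{(2c-1)^2(n-2)}{c^2n}.
\]
The right side tends to $4$ as $c,n\to\infty$. The gain thus equals $\gamma=2$, and the strict conclusion fails.

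\subsection{Normalization of the cost}

Suppose that the cost is read as $U\tr H_iU-U\tr f$, as printed in~\cite[Eq.~(8)]{PHT}. Our results then apply with $2H_i$ in place of $H_i$. For $K=\lambda I$ and $H_i\ge0$, inequality \eqref{eq:sector} also holds with $H_i$ itself, because this adds $2\lambda U\tr H_iU\ge0$ to its left side.

For diagonal $K$ the factor matters. Take the box $[-3,3]^2$ and
\[
H=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad K=\diag(1,0),\qquad U=\begin{bmatrix}1\\-2\end{bmatrix},\qquad f=2HU .
\]
Then $U$ minimizes the printed cost, but $2(KU)\tr(f-HU)=-2$. Lemma 3 of~\cite{PHT} therefore requires the normalization \eqref{eq:qp}.

The theorems of~\cite{PHT} also list the controller's IQC among their hypotheses. If that IQC is simply assumed, Theorem~\ref{thm:main} holds under either normalization, since its proof needs only the sum of the controller terms to be nonnegative.

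\subsection{Other multipliers}

Further choices of $K_i$ in Theorem~\ref{thm:main} require only a feasibility check. If $\mathcal U_i$ is a product of convex sets containing $0$, as for the staged constraints of~\cite{HL}, then $K=\diag(\kappa_1I,\dots,\kappa_pI)$ with $\kappa_j\ge0$ is admissible. To see this, apply Section~\ref{sec:sector} to each factor.

If $\mathcal U_i=[-1,1]^n$, any $K$ with $K_{jj}\ge\sum_{l\ne j}|K_{jl}|$ for all $j$ is admissible, because
\[
|(U-tKU)_j|\ \le\ 1-tK_{jj}+t\sum_{l\ne j}|K_{jl}|\ \le\ 1\qquad\text{when } tK_{jj}\le1 .
\]
Diagonal dominance is a known device for saturated systems~\cite{LM}, and related multipliers for MPC with symmetric bounds are noted in~\cite[Section VI-C]{Barrier}.

\section{Conclusions and future work}\label{sec:concl}

The controller multipliers of~\cite{PHT} express one fact: the cost does not decrease from the optimizer $U$ in the feasible direction $-KU$. With zero feasible and hard IQCs on the uncertainties, this fact and one summation prove the four gain tests, the last with its inequality sign corrected. Only static controller multipliers were treated. Dynamic multipliers compare optimizers at different times, and their use under switching is left open here.

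\end{document}
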